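# THE EXACT SECOND-ORDER COST OF BANDWIDTH SELECTION FOR A SOBOLEV DENSITY WITH BOUNDARIES

Claude

*Autonomous unpublished manuscript*

A density $f$ on $[0,1]$ is to be estimated when its roughness $\int (f^{(m)})^2$ is unknown but lies between two given positive constants, the integer $m\ge2$ being known. We find the smallest worst-case excess, over all estimators, of the mean integrated squared error over Pinsker's bound for the true roughness. It equals $C/n+o(1/n)$ with $C$ explicit. Near each least favorable density, $C$ is the sum of a boundary term $m\{f(0)+f(1)\}/4$, the term $-\int f^2$ and a selection term that is the same with or without boundaries. A plug-in rule whose bandwidth varies with location and frequency attains the bound. Pinsker's estimator with a single data-based bandwidth does not, however that bandwidth is chosen. For $m=2$, numerical integration gives $C\approx0.967$.

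*Key words and phrases.* Bandwidth, boundary effects, Pinsker's bound, plug-in rule, second-order minimax risk.

## 1. Introduction.

Local linear density estimators remove boundary bias without special tuning, and the formula for their asymptotically optimal bandwidth is unaffected by a boundary. Cheng (1997) used this to carry the plug-in rule of Sheather and Jones (1991) over to the boundary case, seeking a selector that works equally well in both situations. There, as in Fan and Marron (1992), a selector is judged by its distance from an optimal bandwidth. That distance is a proxy for three questions about the density estimate itself. How much risk is lost because the bandwidth must come from the data? How much is lost at the boundary? Does either loss aggravate the other?

First-order theory cannot see these losses. The minimax constant of Pinsker (1980) holds for densities [Efromovich and Pinsker (1982)], is unchanged by boundaries [Nussbaum (1985), in regression] and can be attained without knowing the roughness [Efromovich and Pinsker (1984), Golubev (1992)].

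This article answers the three questions exactly, in the minimax sense, for a known integer smoothness $m\ge2$ and a roughness ranging over a compact subinterval of $(0,\infty)$. Both losses are of order $1/n$ and they add. The loss from selection is given by a logarithmic integral, and the boundary does not enter it. Interestingly, although the benchmark is an estimator with one bandwidth, no data-based choice of that bandwidth achieves the smallest loss.

The closest earlier results are bounds. In the Gaussian model, Bellec and Yang (2019), improving on Kneip (1994), came within an unspecified multiple of the noise variance of the best ordered smoother. For densities, Rigollet and Tsybakov (2007) gave oracle inequalities with larger remainders. These compare with the best smoother for the given curve, which is a different benchmark from ours. Belitser and Levit (1995) and Allard (2025) studied the remainder in Pinsker's theorem for a known ellipsoid. Allard obtained a boundary term on domains in higher dimension, with an error estimate of larger order than the effects considered here. Hall and Johnstone (1992) found the efficient selector for the random bandwidth minimizing integrated squared error. We know of no earlier determination of the constants below.

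Section 2 describes the benchmark. Section 3 states the main results, Section 4 evaluates the constants for $m=2$, and Section 5 contains the proofs.

## 2. Boundary-corrected estimators.

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $[0,1]$, and let $H^m$ be the Sobolev space. In the *boundary case* nothing is assumed at the endpoints. In the *nonboundary case* the interval is regarded as a circle and all functions in $H^m$ are periodic. Fix a reference density $g$ and put
$$Q(f)=\int\{(f-g)^{(m)}\}^2 .$$
The main example is $g\equiv1$, for which $Q$ is the functional $\theta_{m,m}$ of Cheng (1997). Other choices of $g$ show how the constants depend on the density.

**CONDITION 1.** The integer $m\ge 2$, the strictly positive density $g\in H^m$ and the constants $0<Q_1<Q_2<\infty$ are given. The class $\mathcal F$ consists of all densities $f\in H^m$ with $Q_1\le Q(f)\le Q_2$.

Let $\phi_0=1,\phi_1,\dots$ be orthonormal eigenfunctions of $(-1)^m d^{2m}/dx^{2m}$, with eigenvalues $\omega_0^{2m}\le\omega_1^{2m}\le\cdots$. On the circle this is the trigonometric basis. In the boundary case the derivatives of orders $m,\dots,2m-1$ vanish at both endpoints. Then $\phi_0,\dots,\phi_{m-1}$ span the polynomials of degree less than $m$, and
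$$\omega_k=\pi\{k-(m-1)/2\}+O(1/k) \tag{1}$$
[see Nazarov and Nikitin (2004); for $m=2$ this is the classical equation $\cos\omega\cosh\omega=1$]. In both cases $Q(f)=\sum\omega_k^{2m}\langle f-g,\phi_k\rangle^2$.

With $\hat c_k=n^{-1}\sum_i\phi_k(X_i)$, Pinsker's estimator with bandwidth $h$ is
$$\hat f_h=g+\sum_{k}\{1-(h\omega_k)^m\}_+\bigl(\hat c_k-\langle g,\phi_k\rangle\bigr)\phi_k$$
[compare Speckman (1985)]. For $m=2$ and $g\equiv1$ it reproduces linear densities up to the boundary, as a local linear fit does. Its asymptotically optimal bandwidth is
$$h_*=\left\{\frac{m}{\pi(m+1)(2m+1)\,nQ(f)}\right\}^{1/(2m+1)},$$
which for $m=2$ is Cheng's formula (5) applied to Pinsker's kernel. We use $\hat f_h$ because a local linear fit with nonnegative weights already loses in the leading term: its constant is at least $0.436$, against $P_2=0.399$ below.

Define the *regret* of an estimator $\hat f$ by
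$$r_n(\hat f,f)=n\left\{E\int(\hat f-f)^2-P_m\,Q(f)^{1/(2m+1)}n^{-2m/(2m+1)}\right\},$$
where $P_m=(2m+1)^{1/(2m+1)}[m/\{\pi(m+1)\}]^{2m/(2m+1)}$ is Pinsker's constant. Put
$$\beta(f)=\tau\{f(0)+f(1)\}-\int f^2,$$
with $\tau=m/4$ in the boundary case and $\tau=0$ in the nonboundary case.

**THEOREM 1.** *Under Condition 1, $r_n(\hat f_{h_*},f)\le\beta(f)+o(1)$ uniformly over $\mathcal F$. Equality holds if $f-g$ is a combination of the $\phi_k$ with $h_*\omega_k\le1$.*

Thus $\beta$ is the regret of an oracle who knows $h_*$.

## 3. The cost of selecting the bandwidth.

For a bounded random variable $Z\ge0$, let
$$L(Z)=-\frac1\pi\int_0^\infty\log E\Bigl(\frac{u^2}{u^2+Z^2}\Bigr)du .$$
Since $\int_0^\infty\log(1+z^2/u^2)\,du=\pi z$, Jensen's inequality gives $L(Z)\le EZ$, strictly unless $Z$ is constant. By dominated convergence, $L$ is continuous under weak convergence of uniformly bounded variables.

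Let $Z_f=f(X)U^m$, where $X$ has density $f$ and, independently, $U$ has density $(m+1)u^m$ on $[0,1]$. Define
$$\kappa(f)=4L(Z_f)-a_m\int f^2,\qquad \bar\kappa(f)=4EZ_f-a_m\int f^2,\qquad a_m=\frac{2(m+1)(5m+1)}{(3m+1)(4m+1)} .$$
Then $\kappa(f)<\bar\kappa(f)$ for every $f$. Let $\mathcal P$ be the compact set of densities $p$ with $Q(p)=0$; it contains $g$. Write $\mathcal F(p,\epsilon)=\{f\in\mathcal F:\|f-p\|_\infty\le\epsilon\}$.

**THEOREM 2.** *Suppose that Condition 1 holds, in either the boundary or the nonboundary case.*

(i) *There are estimators $\hat f_n$, depending only on the data and on $m,g,Q_1,Q_2$, such that uniformly over $\mathcal F$*
$$r_n(\hat f_n,f)\le\beta(f)+\kappa(f)+o(1).$$
*Moreover, $r_n(\hat f_n,f)\to-\infty$ uniformly over those $f\in\mathcal F$ whose uniform distance from $\mathcal P$ exceeds any fixed positive number.*

(ii) *For every $p\in\mathcal P$ and $\epsilon>0$, with the infimum taken over all estimators,*
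$$\liminf_{n\to\infty}\ \inf_{\hat f}\ \sup_{f\in\mathcal F(p,\epsilon)}r_n(\hat f,f)\ge\beta(p)+\kappa(p).$$

*Consequently,*
$$\lim_{n\to\infty}\ \inf_{\hat f}\ \sup_{f\in\mathcal F}r_n(\hat f,f)=\max_{p\in\mathcal P}\{\beta(p)+\kappa(p)\}. \tag{2}$$

**THEOREM 3.** *Under Condition 1, for every sequence of data-based bandwidths $\hat h$, every $p\in\mathcal P$ and every $\epsilon>0$,*
$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal F(p,\epsilon)}r_n(\hat f_{\hat h},f)\ge\beta(p)+\bar\kappa(p)>\beta(p)+\kappa(p).$$

**REMARK 1.** Near any given density $g$, selection adds $\kappa(g)/n$ to the oracle's risk whether or not there is a boundary. In this sense the aim of Cheng (1997) can be met exactly. The boundary itself costs $m\{g(0)+g(1)\}/(4n)$, and no method of boundary correction can lower the total, because (ii) covers all estimators.

**REMARK 2.** The estimator in (i) starts from a plug-in bandwidth and divides the location–frequency plane into cells, each with a plug-in bandwidth of its own. The standardized discrepancies between the common bandwidth and the cell bandwidths form a vector. The best single bandwidth removes one component of this vector. Our rule removes that component and then *rotates* the rest. The rotation leaves the estimated risk unchanged but reduces its optimism, and it gains $4\{EZ_f-L(Z_f)\}/n$. Projecting the estimate onto the set of densities can only reduce its loss.

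**REMARK 3.** The densities that force the lower bounds oscillate on the scale of the bandwidth. There is therefore no conflict with the fast rates of plug-in selectors at a fixed, much smoother density. We make no claim about unknown $m$ or about finite samples.

## 4. Numerical values.

Take $m=2$ and $g\equiv1$, so that $Q=\theta_{2,2}$ and $a_2=22/21$. At the uniform density, $\bar\kappa(1)=142/105$ and
$$\kappa(1)=-\frac4\pi\int_0^\infty\log\Bigl(\int_0^1\frac{3t^2u^2}{u^2+t^4}\,dt\Bigr)du-\frac{22}{21}\approx0.967,$$
where the last figure comes from numerical quadrature.

TABLE 1. *Coefficient of $1/n$ in the risk near the uniform density, $m=2$*

| Procedure | Nonboundary | Boundary |
|---|---|---|
| Oracle bandwidth $h_*$ | $-1$ | $0$ |
| Best data-based estimator | $-0.033$ | $0.967$ |
| Any selector $\hat h$, at least | $0.352$ | $1.352$ |

In the boundary case $\mathcal P$ consists of the linear densities, for which $p(0)+p(1)=2$. Jensen's inequality with respect to $X$ gives $\kappa(p)\le\kappa(1)\int p^2$, so $\beta(p)+\kappa(p)\le1-\{1-\kappa(1)\}\int p^2$. As $\kappa(1)<1$, the maximum in (2) occurs at the uniform density. The best possible guarantee is therefore
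$$E\int(\hat f-f)^2\le P_2\,\theta_{2,2}(f)^{1/5}n^{-4/5}+\{\kappa(1)+o(1)\}/n .$$
For $\hat f_{\hat h}$, Theorem 3 with $p(x)=2x$ shows that the worst-case coefficient is at least $463/315\approx1.470$.

## 5. Proofs.

Put $N=n^{1/(2m+1)}$, $t_k=\omega_k/(\pi N)$ and $A=\operatorname{diag}(t_k^m)$. Let
$$y_k=\sqrt n\,(\hat c_k-\langle g,\phi_k\rangle),\qquad \vartheta_k=\sqrt n\,\langle f-g,\phi_k\rangle,\qquad\varepsilon=y-\vartheta .$$
Let $\Sigma$ be the covariance matrix of $\varepsilon$, and let $\hat\Sigma$ be the unbiased sample covariance matrix of the vectors $(\phi_k(X_i))_k$. Put $q=\pi^{-2m}Q(f)=|A\vartheta|^2/N$, and let $[q_1,q_2]$ be its range. With $\mu=(\pi Nh)^m$, the estimator $\hat f_h$ corresponds to $\Lambda_\mu y$, where $\Lambda_\mu=(I-\mu A)_+$.

Write $w=\mu t^m$, $\lambda=(1-w)_+$, $v(\mu)=\int_0^\infty\lambda^2dt$ and $\nu=\int_{w<1}w\,dt$. Then
$$\rho(q):=\min_\mu\{v(\mu)+\mu^2q\}=P_mQ^{1/(2m+1)},\qquad r_n=E|\hat\vartheta-\vartheta|^2-N\rho(q).$$
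The minimizer $\mu=\mu(q)$ corresponds to $h_*$, and direct calculation gives
$$\mu^2q=\int w\lambda\,dt,\qquad\rho'(q)=\mu^2,\qquad\rho''(q)=-2\mu^4/\nu,\qquad\tfrac12v''(\mu)+q=\nu/\mu^2. \tag{3}$$
Under the probability measure $\nu^{-1}p(x)w\,dx\,dt$ on $\{w<1\}$, the function $pw$ has the law of $Z_p$. Also
$$\frac2\nu\iint_{w<1}p^2w^2(1-\lambda^2)=a_m\int p^2. \tag{4}$$
The class $\mathcal F$ is bounded in $H^m$, and hence relatively compact in the uniform norm. The letters $C$ and $c$ denote positive constants that do not depend on $n$ or $f$.

**LEMMA 1.** *The $\phi_k$ are uniformly bounded, and for $\psi\in H^2$,*
$$\Bigl|\int\psi\phi_k\phi_l\Bigr|\le\frac{C\|\psi\|_{H^2}}{(1+|k-l|)^2},\qquad\Bigl|\int\psi\phi_k^2-\int\psi\Bigr|\le\frac{C\|\psi\|_{H^2}}{(1+k)^2}. \tag{5}$$
*Uniformly over densities in bounded subsets of $H^2$ and over $\mu$ in compact subsets of $(0,\infty)$,*
$$\operatorname{tr}\Lambda_\mu^2\Sigma=Nv(\mu)+\beta(f)+o(1). \tag{6}$$

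PROOF. On the circle these are elementary facts about Fourier series, so consider the boundary case. For $k\ge m$, $\phi_k$ is a combination of the exponentials $e^{\omega_k\zeta x}$ with $\zeta^{2m}=(-1)^m$, which we scale to have maximum modulus one on $[0,1]$. Two of them oscillate, and $m-1$ decay away from each endpoint. Up to exponentially small terms, the boundary conditions are Vandermonde systems that bound the coefficients of the decaying terms by those of the oscillating ones. Since $\int\phi_k^2=1$, all coefficients are bounded.

For $k>l$, $(\omega_k^{2m}-\omega_l^{2m})\phi_k\phi_l$ is the derivative of $(-1)^m\sum_{j<2m}(-1)^j\phi_k^{(2m-1-j)}\phi_l^{(j)}$. Every product in this sum vanishes at both endpoints. Integrate by parts once to move the derivative onto $\psi$. Then integrate by parts in each exponential term, using $|\omega_k\zeta+\omega_l\zeta'|\ge\omega_k-\omega_l$. With (1), this gives the first bound in (5).

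For $\phi=\phi_k$, the products $(-1)^j\phi^{(j)}\phi^{(2m-j)}$, $0\le j<2m$, have a constant sum, as differentiation shows. Consecutive ones differ by the derivative of $\pm\phi^{(j)}\phi^{(2m-1-j)}$, and the first is $\pm\omega_k^{2m}\phi^2$. Hence $\phi^2=1+\omega_k^{-2m}B'$, where $B$ is a fixed combination of the products $\phi^{(j)}\phi^{(2m-1-j)}$. Here $B$ vanishes at the endpoints, which identifies the constant as 1. The two orders in each product have opposite parity, so the terms with $\zeta+\zeta'=0$ cancel. Two integrations by parts give the second bound in (5).

By (1) and the midpoint rule, for $F(t)=(1-\mu t^m)_+^2$ and for $F(t)=(1+t^{2m})^{-1}$,
$$\sum_kF(\omega_k/z)=\frac z\pi\int_0^\infty F+\frac m2+o(1),\qquad z\to\infty. \tag{7}$$
For the second choice of $F$, $\sum_kF(\omega_k/z)\phi_k(x)^2$ is $z^{2m}$ times the diagonal of the Green function of $(-1)^md^{2m}/dx^{2m}+z^{2m}$. That Green function is the whole-line kernel plus $m$ exponentials decaying from each endpoint, whose coefficients again solve Vandermonde systems. So the sum equals
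$$\frac z\pi\int_0^\infty F+z\eta(zx)+z\eta(z(1-x))+O(e^{-cz})$$
for a fixed, exponentially decreasing function $\eta$. Integration over $x$ and comparison with (7) give $\int\eta=m/4$. Integration against $f-1$ and (5) then give
$$\sum_k\int(f-1)\phi_k^2=\frac m4\{f(0)+f(1)-2\}.$$
[This is a trace formula of Gelfand–Levitan type; compare Nazarov, Stolyarov and Zatitskiy (2014).] Since $\Sigma_{kk}=1+\int(f-1)\phi_k^2-\langle f,\phi_k\rangle^2$, (6) follows from (5) and (7). ∎

**PROOF OF THEOREM 1.** The squared bias of $\Lambda_\mu y$ is $\sum\min(\mu t_k^m,1)^2\vartheta_k^2\le N\mu^2q$, with equality in the stated case. Add (6). ∎

**LEMMA 2.** *Let $\varepsilon=n^{-1/2}\sum\zeta_i$, where the $\zeta_i$ are centered i.i.d. vectors with $|\zeta_i|^2\le CN$ and covariance $\Sigma$, $\|\Sigma\|\le C$. Let $U=\varepsilon^TB\varepsilon+b^T\varepsilon$, with $B$ symmetric, $\|B\|\le C$ and $|b|^2\le CN$, and let $U'$ be another such form. Then*
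$$E(U-EU)^4\le CN^2,\qquad\operatorname{Cov}(U,U')=2\operatorname{tr}(B\Sigma B'\Sigma)+b^T\Sigma b'+o(N).$$
*Also, $\operatorname{tr}B(\hat\Sigma-\Sigma)$ is $O(N/\sqrt n)$ in $L^4$.*

PROOF. On expanding the covariance, the terms not displayed are $O(N^2/n+N^{3/2}/\sqrt n)$. Let $S_i=n^{-1/2}\sum_{l<i}\zeta_l$, so that $E|S_i|^4\le CN^2$. The martingale differences of $U$ are
$$n^{-1/2}\zeta_i^T(b+2BS_i)+n^{-1}(\zeta_i^TB\zeta_i-\operatorname{tr}B\Sigma).$$
Their conditional variances are at most $C(N+|S_i|^2)/n$, and their fourth moments sum to $O(N^3/n)$. The martingale form of Rosenthal's inequality gives the moment bound. Finally, $\operatorname{tr}B\hat\Sigma$ is a $U$-statistic with kernel bounded by $CN$. ∎

The next lemma is a version of Szegő's calculus [Grenander and Szegő (1958)]. Fix $T>0$ and consider matrices indexed by the $k$ with $t_k\le T$. Let $M_\psi=(\int\psi\phi_k\phi_l)$ and $\|H\|_2^2=N^{-1}\operatorname{tr}H^TH$. A *test function* is a finite sum $\sigma'=\sum\psi_i(x)t^i$ with smooth $\psi_i$; put $\operatorname{Op}(\sigma')=\sum M_{\psi_i}\operatorname{diag}(t_k^i)$. A sequence $H=H_n$, bounded in operator norm, has the bounded function $\sigma$ as its *symbol* if
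$$\|H-\operatorname{Op}(\sigma')\|_2\to\|\sigma-\sigma'\|_{L^2([0,1]\times[0,T])}$$
for every test function $\sigma'$.

**LEMMA 3.** *If $H$ has symbol $\sigma$, then $N^{-1}\operatorname{tr}H\to\iint\sigma$. The matrix $\operatorname{diag}(t_k)$ has symbol $t$, and $M_\psi$ has symbol $\psi(x)$ for bounded $\psi$. Symbols respect sums, products and transposes. If $H$ is symmetric, and $F$ is bounded and continuous except at finitely many points whose preimages under $\sigma$ are null, then $F(H)$ has symbol $F(\sigma)$.*

PROOF. For smooth $\psi$ and $\psi'$, (5) shows that $[\operatorname{diag}(t_k),M_\psi]$ and $M_\psi M_{\psi'}-M_{\psi\psi'}$ tend to zero in $\|\cdot\|_2$, and that $(M_\psi)_{kk}\to\int\psi$. This proves the trace and algebraic statements for test functions. They extend by density, using $\|HH'\|_2\le\|H\|\,\|H'\|_2$ and $\|M_\psi\|_2\le C\|\psi\|_{L^2}$; in a product, approximate one factor first and then the other. For the last statement, approximate $F$ by a polynomial $F_1$, and majorize $(F-F_1)^2$ by a polynomial $F_2$ with $\iint F_2(\sigma)$ small. ∎

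**LEMMA 4.** *Let $D$ be a positive diagonal matrix, let $|e|\le1$ and put $R=(D^2-Dee^TD)^{1/2}$. Then $\operatorname{tr}(D-R)=L(Z)$, where $Z$ equals $D_j$ with probability $e_j^2$ and is zero otherwise. If $|e|=1$, there is an orthogonal matrix $O$ with $\operatorname{tr}\{O(I-ee^T)D\}=\operatorname{tr}R$.*

PROOF. As in the integral formula of Coulson (1940),
$$\operatorname{tr}(D-R)=-\frac1\pi\int_0^\infty\log\frac{\det(u^2+R^2)}{\det(u^2+D^2)}\,du .$$
The ratio of determinants equals $1-\sum e_j^2D_j^2/(u^2+D_j^2)$. The last statement follows from the polar decomposition of $(I-ee^T)D$. ∎

### PROOF OF THEOREM 2(i).

Let $\chi$ be a smooth function with values in $[q_1/4,4q_2]$ and compactly supported derivative, such that $\chi(u)=u$ on $[q_1/2,2q_2]$ and $u\le\chi(u)\le q_1/2$ on $[0,q_1/2]$. Choose $T$ with $\mu(4q_2)T^m\ge2$. The coordinates with $t_k>T$ are estimated by zero, and from now on all vectors and matrices are restricted to $t_k\le T$. With $\bar q=|A\vartheta|^2/N$, the omitted coordinates contribute a loss $\ell_T\le T^{-2m}N(q-\bar q)$.

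Divide $[0,1]\times[0,T]$ into $J^2$ equal cells $\mathcal C_j$. In each of the $J$ bands of $t$, restrict $M_x$ to the coordinates in that band, and group its eigenvectors according to which of the $J$ intervals of $x$ contains the eigenvalue. This gives mutually orthogonal projections $\Pi_j$, whose sum over a band is the coordinate projection onto that band. By Lemma 3, $\Pi_j$ has symbol $1_{\mathcal C_j}$.

*Step 1: a safeguard.* List all finite products of the matrices $I$, $A$, $\Pi_j$ and $M_{x^r}$, $r\ge1$, as $H_1,H_2,\dots$, each scaled by a constant so that $\|H_i\|\le1$. Consider the matrices $K=\Lambda_\mu-\xi H_iA$, where $i\le\log N$, $\xi\in\{0\}\cup\{\pm2^{-l}:0\le l\le\log N\}$, and $\mu$ runs through a grid of mesh $N^{-1/4}$ in $[\mu(q_2),\mu(q_1)]$. Let $\check\vartheta=\check Ky$, where $\check K$ minimizes
$$|y-Ky|^2+\operatorname{tr}\{(2K-I)\hat\Sigma\}.$$
This criterion and the loss $|Ky-\vartheta|^2$ have the same mean $\mathcal R(K)$. Since $I-K$ is a bounded matrix times $A$, Lemma 2 shows that both are within $O(\sqrt N)$ of that mean in $L^4$. There are $O(N^{1/3})$ candidates, so
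$$r_n(\check\vartheta,f)\le N\mathcal D_n+O(N^{7/12}),\qquad N\mathcal D_n:=\min_K\mathcal R(K)+\ell_T-N\rho(q)\le CN^{3/4}. \tag{8}$$
The last inequality follows from Theorem 1, because $\mathcal R$ is $CN$-Lipschitz in $\mu$.

*Step 2: regular sequences.* Call a sequence or subsequence $f_n\in\mathcal F$ *regular* if $\mathcal D_n\to0$, $q\to q_0$ and $f_n\to p$ uniformly. Put $\mu=\mu(q_0)$. We claim that then $p\in\mathcal P$ and
$$N^{-1}\langle A\vartheta,HA\vartheta\rangle\to\mu^{-2}\iint\sigma\,p\,w\lambda \tag{9}$$
for every finite product $H$, with symbol $\sigma$, of the $\Pi_j$, $\Sigma$ and piecewise continuous functions of $t_k$.

Since $\mathcal D_n\to0$, the bias bound in the proof of Theorem 1 is sharp up to $o(N)$. That is, $\sum(\mu^2t_k^{2m}-1)_+\vartheta_k^2=o(N)$, and hence $(I-\Lambda_\mu)\vartheta=\mu A\vartheta+o(\sqrt N)$. Next,
$$\mathcal R(\Lambda_\mu-\xi H_iA)=\mathcal R(\Lambda_\mu)+2\xi\bigl\{\langle(I-\Lambda_\mu)\vartheta,H_iA\vartheta\rangle-\operatorname{tr}(H_iA\Sigma\Lambda_\mu)\bigr\}+O(N\xi^2).$$
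The expression in braces must be $o(N)$, for otherwise a fixed small $\xi$ would keep $\mathcal D_n$ negative and away from zero along a subsequence. The matrix $\Sigma$ has symbol $p$, so Lemma 3 gives (9) for each $H_i$.

By approximation in operator norm, (9) extends to products of the $\Pi_j$, $M_f$ and continuous functions of $t_k$. Applied to $H^TF(t_k)H$, it shows that $HA\vartheta$ has little energy in any short interval of $t$. This allows discontinuous factors to be inserted one at a time from the right. It also makes the rank-one matrix $M_f-\Sigma$ negligible, since that matrix is concentrated on bounded $k$ by (5). Finally, it gives $t_k^{2m}\vartheta_k^2/N\to0$ for each fixed $k$, so $Q(p)=0$. Taking $H=I$ and using (3) gives $\bar q\to q_0$.

*Step 3: the plug-in rule.* Let $\hat S$ be the vector of statistics
$$\hat q=\frac{|Ay|^2-\operatorname{tr}A^2\hat\Sigma}N,\qquad\hat Y_j=\frac{|\Pi_jAy|^2}N,\qquad\hat\alpha_j=\frac{\operatorname{tr}\Pi_jA\hat\Sigma}N,\qquad(\hat c_k)_{k<m},$$
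and let $S=(\bar q,Y,\alpha,(c_k)_{k<m})$ be its mean. By Lemma 2, $E|\hat S-S|^4\le CN^{-2}$, and the errors of $\hat\alpha_j$ and $\hat c_k$ are only $O(n^{-1/2})$. For any value of $S$, define
$$\mu(S)=\mu(\chi(\bar q)),\qquad\varrho(S)=\mu(S)Y-\alpha,\qquad\xi(S)=G(S)\varrho(S).$$
Here $G$ is a smooth, compactly supported matrix function, constructed in Step 4, with two properties.

(G1) The rows and columns of $G(S)$ vanish except for cells on which $\mu(S)t^m<1$.

(G2) For every $S$, $2\xi^T\varrho+\sum Y_j\xi_j^2\le0$.

Put $\hat\mu=\mu(\hat S)$, $\hat\xi=\xi(\hat S)$ and
$$\tilde\vartheta=\Lambda_{\hat\mu}y-\sum_j\hat\xi_j\Pi_jAy .$$

On the bands allowed by (G1), $\Lambda_\mu y-\vartheta=\varepsilon-\mu Ay$. Expanding the square and using (6), we get
$$|\tilde\vartheta-\vartheta|^2\le N\Psi(\hat\mu,\hat\xi)+\mathcal U(\hat\mu,\hat\xi)+\beta(f)+o(1),$$
where
$$\Psi(\mu,\xi)=v(\mu)+\mu^2\bar q+2\xi^T(\mu Y-\alpha)+\sum Y_j\xi_j^2,$$
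$$\mathcal U(\mu,\xi)=\mathcal U_0(\mu)+2\sum\xi_j\,\mathcal U_j(\mu)+N\sum\xi_j^2(\hat Y_j-Y_j),$$
$$\mathcal U_0(\mu)=|\Lambda_\mu\varepsilon|^2-\operatorname{tr}\Lambda_\mu^2\Sigma-2\langle(I-\Lambda_\mu)\vartheta,\Lambda_\mu\varepsilon\rangle,$$
$$\mathcal U_j(\mu)=\mu N(\hat Y_j-Y_j)-\mathcal V_j,\qquad\mathcal V_j=\langle\varepsilon,\Pi_jAy\rangle-N\alpha_j .$$
For nonrandom arguments, $\mathcal U$ has mean zero. Put $q^+=\chi(\bar q)$, so that $\bar q\le q^+\le q$. By (G2), the choice of $T$ and the concavity of $\rho$,
$$\Psi(\mu(S),\xi(S))+\ell_T/N\le\rho(q^+)+T^{-2m}(q-q^+)\le\rho(q).$$
Therefore
$$r_n(\tilde\vartheta,f)\le\beta(f)+B_n+o(1),\qquad B_n=E\bigl[(N\Psi+\mathcal U)(\hat\mu,\hat\xi)-(N\Psi+\mathcal U)(\mu(S),\xi(S))\bigr]. \tag{10}$$

We have $B_n=O(1)$ uniformly over $\mathcal F$. For $\Psi$ this follows from Taylor's formula and $E\hat S=S$. For the terms of $\mathcal U$ involving $\xi$, it follows from the Cauchy–Schwarz inequality. The process $\mathcal U_0$ is absolutely continuous, and $\|\mathcal U_0'(s)\|_{L^2}\le C\sqrt N$ by Lemma 2. Hence
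$$E|\mathcal U_0(\hat\mu)-\mathcal U_0(\mu(S))|\le\int\|\mathcal U_0'(s)\|_{L^2}\,P\{|\hat\mu-\mu(S)|\ge|s-\mu(S)|\}^{1/2}ds\le C, \tag{11}$$
since the square root of the probability is at most $C\min[1,N^{-1}\{s-\mu(S)\}^{-2}]$.

Now take a regular sequence. By (9) and Lemma 3, $S$ converges to a point $S^*(\mu,p)$. For cells inside $\{w\le1\}$ its components are
$$Y_j^*=\nu_j/\mu^2,\qquad\alpha_j^*=\nu_j/\mu,\qquad\text{where }\nu_j=\iint_{\mathcal C_j}pw .$$
Thus $\varrho_j(S^*)=0$ for these cells, $\xi(S^*)=0$, and in the limit the gradient of $\Psi$ vanishes in every direction allowed by (G1). Because (9) excludes concentration of energy at $w=1$, $N^{-1/2}\|\mathcal U_0'(s)-\mathcal U_0'(\mu)\|_{L^2}$ tends to zero as $n\to\infty$ and $s\to\mu$. The argument for (11) and dominated convergence then allow $\mathcal U_0$ to be linearized.

Put $G=G(S^*)$, $\delta=\mu'(q_0)(\hat q-\bar q)$ and $\xi=G\{\delta Y^*+\mu(\hat Y-Y)\}$. Using (3), we obtain $B_n\to B(G;\mu,p)$, where
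$$B(G;\mu,p)=\lim E\Bigl[N\Bigl\{\frac{\nu\delta^2}{\mu^2}+2\delta\,\xi^TY^*+\sum Y_j^*\xi_j^2\Bigr\}+\delta\,\mathcal U_0'(\mu)+2\sum\xi_j\,\mathcal U_j(\mu)\Bigr]. \tag{12}$$
By Lemmas 2 and 3 and (9), the covariances in (12) converge to integrals that depend continuously on $(\mu,p)$. They are those of a model with independent coordinates, noise variance $p$ and squared signal $p\lambda/w$. So $B$ is defined for all $\mu\in[\mu(q_2),\mu(q_1)]$ and $p\in\mathcal P$. It is continuous, and it is convex in $G$.

*Step 4: choice of $G$.* Fix $(\mu,p)$. Use only those cells whose closure lies in $\{w<1\}$ and for which $\nu_j>0$. Put
$$e_j^2=\nu_j\Big/\sum\nu_l,\qquad D_j=\nu_j^{-1}\iint_{\mathcal C_j}p^2w^2,\qquad\Phi=O(I-ee^T),$$
with $e_j>0$ and $O$ from Lemma 4. Let
$$G=\operatorname{diag}(Y^*)^{-1/2}(\Phi-I)\operatorname{diag}(Y^*)^{-1/2}.$$
Put $z_j=\mu(N/Y_j^*)^{1/2}(\hat Y_j-Y_j)$ and $z_j'=(NY_j^*)^{-1/2}\mathcal V_j$. Since $\Phi e=0$, we have $(NY_j^*)^{1/2}(\delta+\xi_j)=\{(\Phi-I)z\}_j$. The bracket in (12) therefore equals
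$$|\Phi z|^2-|z|^2+2\langle(I-\Phi)z,z'\rangle+\frac{N\delta^2}{\mu^2}\Bigl(\nu-\sum\nu_j\Bigr)+\delta\Bigl\{\mathcal U_0'(\mu)-2\sum\mathcal U_j(\mu)\Bigr\}.$$
On a full band inside $\{w<1\}$, the two expressions in the last braces cancel exactly. What remains comes from one band next to $w=1$ and from cells on which $p=0$, so its limiting variance is $O(N/J)$. Also $NE\delta^2$ is bounded independently of $J$, and $\nu-\sum\nu_j=O(1/J)$. Hence the last two terms contribute $O(J^{-1/2})$.

The limiting covariance matrices of $(z,z)$ and of $(z,z')$ are diagonal, with entries
$$\frac1{\nu_j}\iint_{\mathcal C_j}p^2w^4\Bigl(2+\frac{4\lambda}w\Bigr)=\frac2{\nu_j}\iint_{\mathcal C_j}p^2w^2(1-\lambda^2),\qquad\frac1{\nu_j}\iint_{\mathcal C_j}p^2w^3\Bigl(2+\frac{2\lambda}w\Bigr)=2D_j .$$
As $|\Phi z|^2-|z|^2=-(e^Tz)^2$, Lemma 4 gives
$$B(G;\mu,p)=4\operatorname{tr}(D-R)-\frac{2\sum_j\iint_{\mathcal C_j}p^2w^2(1-\lambda^2)}{\sum_j\nu_j}+O(J^{-1/2}).$$
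By Lemma 4, (4) and the continuity of $L$, this tends to $\kappa(p)$ as $J\to\infty$. The convergence is uniform in $(\mu,p)$ because $\mathcal P$ is compact.

Given $\epsilon>0$, fix $J$ so that $B<\kappa(p)+\epsilon$ for all $(\mu,p)$. Replace $\Phi$ by $\Phi'=(1-\eta)\Phi$, with $\eta>0$ small enough to preserve this inequality. At $Y=Y^*$ the left side of (G2) equals $|\Phi'u|^2-|u|^2$, where $u=\operatorname{diag}(Y^*)^{-1/2}\varrho$. This is a negative definite form on the cells in use. So this fixed matrix $G$ satisfies (G1) and (G2) in a neighborhood of $S^*(\mu,p)$, and it satisfies the bound on $B$ for nearby $(\mu,p)$.

The map $(\mu,p)\mapsto S^*$ is continuous and one-to-one on a compact set. Cover its image by finitely many such neighborhoods, with matrices $G_i$. Put $G(S)=\sum\chi_i(S)G_i$, where the $\chi_i\ge0$ are smooth and subordinate to the cover, and $\sum\chi_i$ is at most 1 everywhere and equals 1 on the image. By convexity, (G1) and (G2) hold everywhere, and $B(G(S^*);\mu,p)\le\kappa(p)+\epsilon$.

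*Step 5: conclusion.* Let $\hat\vartheta=(1-N^{-7/8})\tilde\vartheta+N^{-7/8}\check\vartheta$. By convexity, its regret is at most the same combination of the two regrets. Every sequence in $\mathcal F$ has a subsequence that either is regular or has $\mathcal D_n\le-c<0$. In the first case (8) and (10) give $\limsup r_n\le\beta(p)+\kappa(p)+\epsilon$, with $p\in\mathcal P$. In the second case $r_n\le C-cN^{1/8}$. As $\beta$ and $\kappa$ are continuous,
$$\limsup_n\ \sup_{f\in\mathcal F}\bigl\{r_n(\hat\vartheta,f)-\beta(f)-\kappa(f)+\epsilon^{-1}\operatorname{dist}(f,\mathcal P)\bigr\}\le\epsilon .$$
Letting $\epsilon$ tend to zero slowly with $n$ proves (i). ∎

### PROOF OF THEOREM 2(ii).

The positive densities are dense in $\mathcal P$, so we may assume that $p>0$. We may also take $g=p$, since this changes neither $Q$ nor $\hat f_h$. Fix $q_0\in(q_1,q_2)$ and $\mu=\mu(q_0)$, and put $w_k=\mu\max(t_k,1/N)^m$. The maximum affects only boundedly many coordinates, and it changes each quantity below by $o(1)$.

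We use only the coordinates $1\le k\le k_*$ for which $w_k<1$. Let $W=\operatorname{diag}(w_k)$, $\lambda_k=1-w_k$ and $\Lambda=I-W$. Consider the densities $f=p+u$, where $u=n^{-1/2}\sum\vartheta_k\phi_k$. With $\phi$ the vector of these $\phi_k$, put
$$\Omega=M_{1/p}^{-1},\qquad\tilde y=\Omega\,n^{-1/2}\sum_i\phi(X_i)/p(X_i).$$
Given $\vartheta$, the vector $\tilde y$ has mean $\vartheta$ and covariance $\Omega+\Omega M_{u/p^2}\Omega-\vartheta\vartheta^T/n$.

*Step 1: the prior.* Take the cells $\mathcal C_j$ of a grid of mesh $1/J$ whose closures lie in $\{0<w<1\}$. By Lemma 3 there are symmetric matrices $\Delta_j$, each supported on the band of $\mathcal C_j$, with symbols $|\mathcal C_j|^{-1/2}1_{\mathcal C_j}\,p/w$. Let $s=(s_j)$ have a smooth, compactly supported density with mean zero, covariance $\Gamma$ and finite Fisher information $\mathcal I$. Given $s$, let $\vartheta\sim N(0,\Theta_s)$, where
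$$\Theta_s=(\Lambda W^{-1})^{1/2}\,\Omega\,(\Lambda W^{-1})^{1/2}+(2/N)^{1/2}\sum s_j\Delta_j .$$
For large $n$, $\Theta_s\succeq c\Lambda W^{-1}$. Put
$$\Xi_s=\Theta_s+\Omega,\qquad K_s=I-\Omega\Xi_s^{-1},\qquad V_s=(\Theta_s^{-1}+\Omega^{-1})^{-1}=\Omega-\Omega\Xi_s^{-1}\Omega .$$
The matrix $W^{1/2}\Xi_0W^{1/2}=\Lambda^{1/2}\Omega\Lambda^{1/2}+W^{1/2}\Omega W^{1/2}$ has spectrum in $[c,C]$ and symbol $p$. Hence $\Xi_s^{-1}$ has symbol $w/p$.

We have $E|\vartheta|^2=O(N^m)$ and $\|u\|_\infty^2\le CN|\vartheta|^2/n$, so $E\|u\|_\infty^{2l}=O(N^{-ml})$ for every $l$. Also $Eq\to q_0$, by Lemma 3 and (3). By Gaussian concentration, outside an event whose probability is smaller than every power of $1/n$, $f$ belongs to $\mathcal F(p,\epsilon)$ and $q$ lies in any prescribed neighborhood of $q_0$. On that event we keep $f$ between $p/2$ and $2p$ by multiplying $u$ by a smooth cutoff function of $|\vartheta|^2$. We may assume that $|\hat\vartheta|\le n$. All variables below then have polynomially bounded moments, so the event contributes $o(1)$ and will be ignored. It suffices to bound the average regret from below.

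Put
$$D_j=|\mathcal C_j|^{-1}\iint_{\mathcal C_j}pw,\qquad e_j=(D_j|\mathcal C_j|/\nu)^{1/2},\qquad b=D^{1/2}e .$$
Note that $|e|<1$. Let $\ell=|W\vartheta|^2$. By Lemma 3,
$$\frac{\operatorname{Var}\ell}{N\nu}\to\frac2\nu\iint p^2w^2\lambda^2+2b^T\Gamma b .$$
Expand $\rho$ about $q_0$ by (3), and bound the mean square of $q-q_0$ below by its variance. This gives
$$E\,N\rho(q)\le Nv(\mu)+\operatorname{tr}W^2\Theta_0-\frac2\nu\iint p^2w^2\lambda^2-2b^T\Gamma b+o(1). \tag{13}$$

*Step 2: the prior is least favorable to second order.* We show that
$$\operatorname{tr}V_0=Nv(\mu)+\beta(p)+\operatorname{tr}W^2\Theta_0+o(1),\qquad E|K_0\tilde y-\Lambda y|^2\to0. \tag{14}$$
Let $\Sigma$ be computed under $p$. Under $p$, $\tilde y$ is the linear regression of $y$ on the scores, and $y-\tilde y$ has covariance $\Sigma-\Omega$. Its $k$th diagonal entry is the squared $L^2(p)$ distance of $\phi_k-\langle p,\phi_k\rangle$ from the span of the $\phi_l/p$, $1\le l\le k_*$. By (5) this is at most
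$$C\sum_{l>k_*}\Sigma_{kl}^2\le C(k_*+1-k)^{-3}.$$
Since $\lambda_k\le C(k_*+1-k)/N$, it follows that $\operatorname{tr}\Lambda^2(\Sigma-\Omega)\to0$. As $f\le2p$, we also get $E|\Lambda(y-\tilde y)|^2\to0$ and $E|y-\tilde y|^2=O(1)$.

Next put $F=(K_0-\Lambda)\Xi_0=W\Theta_0-\Lambda\Omega$. Completing the square gives
$$\operatorname{tr}\Lambda^2\Omega+\operatorname{tr}W^2\Theta_0-\operatorname{tr}V_0=\operatorname{tr}F\Xi_0^{-1}F^T\le C\|FW^{1/2}\|_{HS}^2 .$$
The entries of $FW^{1/2}$ are $\Omega_{kl}\sqrt{\lambda_k}\,(\sqrt{w_k\lambda_l}-\sqrt{\lambda_kw_l})$. They are bounded by
$$|\Omega_{kl}|\bigl(|w_k-w_l|+|\sqrt{w_k}-\sqrt{w_l}|\bigr)\le C|\Omega_{kl}|\,|k-l|/N .$$
By (5), the commutator of $\operatorname{diag}(k)$ with $M_{1/p}$ has Hilbert–Schmidt norm $O(\sqrt N)$. The same is then true of its commutator with $\Omega=M_{1/p}^{-1}$. So $\operatorname{tr}F\Xi_0^{-1}F^T=O(1/N)$, and this also bounds $E|(K_0-\Lambda)\tilde y|^2$ up to a constant. Together with (6), this proves (14).

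*Step 3: the posterior.* The gradient of the log likelihood in $\vartheta$ is $\Omega^{-1}(\tilde y-\vartheta)+\zeta$, where $\zeta$ is the centered version of $-n^{-1/2}\sum_i(\phi u/(pf))(X_i)$. Hence
$$E|\zeta|^4\le CN^2E\|u\|_\infty^4\to0,$$
because $m\ge2$. Integration by parts under the posterior law gives, for any affine vector function $\psi$ of $\vartheta$ with coefficients depending on the data $X$ and on $s$,
$$E[\langle\vartheta-K_s\tilde y,\psi\rangle\mid X,s]=E[\operatorname{tr}(V_s\nabla\psi)+\langle V_s\zeta,\psi\rangle\mid X,s]. \tag{15}$$
Taking $\psi=\hat\vartheta-K_s\tilde y$ shows that
$$E|\hat\vartheta-\vartheta|^2\ge E|K_s\tilde y-\vartheta|^2+\{1-o(1)\}E|\hat\vartheta-K_s\tilde y|^2-o(1).$$
Since $E[u\mid s]=0$, the first term on the right is $E\operatorname{tr}V_s+o(1)$. Expand $\Xi_s^{-1}$ to second order in $s$. The linear term has mean zero, and Lemma 3 evaluates the quadratic term, giving
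$$E\operatorname{tr}V_s=\operatorname{tr}V_0-2\operatorname{tr}D\Gamma+o(1).$$
With (13) and (14), the lower limit of the average regret is at least
$$\beta(p)+\frac2\nu\iint p^2w^2\lambda^2+2b^T\Gamma b-2\operatorname{tr}D\Gamma+\liminf E|\hat\vartheta-K_s\tilde y|^2. \tag{16}$$

*Step 4: information about $s$.* The score for $s_j$ in the marginal law of the data is
$$(2N)^{-1/2}E[\vartheta^T\Theta_s^{-1}\Delta_j\Theta_s^{-1}\vartheta-\operatorname{tr}\Theta_s^{-1}\Delta_j\mid X,s].$$
Apply (15) with $\psi=\Theta_s^{-1}\Delta_j\Theta_s^{-1}(\vartheta+K_s\tilde y)$. Then
$$V_s\psi=\Omega\Xi_s^{-1}\Delta_j(\Theta_s^{-1}\vartheta+\Xi_s^{-1}\tilde y),$$
which is $O(\sqrt N)$ in $L^4$ because $\Delta_j$ is supported away from $w=1$. So, up to $o(1)$ in $L^2$, the score equals
$$(2N)^{-1/2}\bigl\{\tilde y^T\Xi_s^{-1}\Delta_j\Xi_s^{-1}\tilde y-\operatorname{tr}\Xi_s^{-1}\Delta_j\bigr\}.$$
Apply Lemma 2 conditionally on $\vartheta$, and use $NE\|u\|_\infty^2\to0$. This shows that the average Fisher information has entries $N^{-1}\operatorname{tr}(\Xi_0^{-1}\Delta_j\Xi_0^{-1}\Delta_l)+o(1)$, and by Lemma 3 it tends to $I$. The van Trees inequality [see Gill and Levit (1995)] bounds the mean squared error matrix below by the inverse of the average information plus the prior information. So every estimator $\hat s$ satisfies
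$$E(\hat s-s)(\hat s-s)^T\succeq\{I+\mathcal I+o(1)\}^{-1}. \tag{17}$$

*Step 5: conclusion.* Put $d_j=(2/N)^{1/2}\Omega\Xi_0^{-1}\Delta_j\Xi_0^{-1}\tilde y$. Then $K_s\tilde y=K_0\tilde y+\sum s_jd_j+o(1)$ in $L^2$. By Lemmas 2 and 3, the Gram matrix of the $d_j$ tends to $2D$ in $L^1$. Let $\hat s$ minimize $|\hat\vartheta-K_0\tilde y-\sum\hat s_jd_j|$ over a cube containing the support of $s$. Since this is a projection onto a convex set,
$$\Bigl|\hat\vartheta-K_0\tilde y-\sum s_jd_j\Bigr|\ge\Bigl|\sum(\hat s_j-s_j)d_j\Bigr| .$$
By (17), the last term of (16) is at least $2\operatorname{tr}D(I+\mathcal I)^{-1}$.

Let $R$ be as in Lemma 4. Then $0\prec R\preceq D$, so $\Gamma_0=D^{1/2}R^{-1}D^{1/2}-I$ is nonnegative definite. Using smoothly truncated normal laws for $s$, we can make $\Gamma$ and $(I+\mathcal I)^{-1}$ arbitrarily close to $\Gamma_0$ and $I-(I+\Gamma_0)^{-1}$. Now
$$\operatorname{tr}\{(D-bb^T)(I+\Gamma_0)\}=\operatorname{tr}\{D(I+\Gamma_0)^{-1}\}=\operatorname{tr}R ,$$
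so (16) becomes
$$\beta(p)+\frac2\nu\iint p^2w^2\lambda^2-2|b|^2+4\operatorname{tr}(D-R).$$
As $J\to\infty$, $|b|^2\to EZ_p=\nu^{-1}\iint_{w<1}p^2w^2$ and $\operatorname{tr}(D-R)\to L(Z_p)$. By (4) the limit is $\beta(p)+\kappa(p)$. This proves (ii), and (2) follows from (i) and (ii). ∎

### PROOF OF THEOREM 3.

Use the same prior, and let $\hat\vartheta=\Lambda_{\hat\mu}y$. By (14),
$$\hat\vartheta-K_s\tilde y=(\Lambda_{\hat\mu}-\Lambda_\mu)y-\sum s_jd_j+o(1)\quad\text{in }L^2 .$$
Put $\gamma=\sqrt N(1-\hat\mu/\mu)$ and $d_0=N^{-1/2}Wy$. For $|\gamma|\le\gamma_0$, only $O(\sqrt N)$ coordinates are affected by truncation at zero, so $(\Lambda_{\hat\mu}-\Lambda_\mu)y=\gamma d_0+o(1)$ in $L^2$, uniformly in $\gamma$. By Lemmas 2 and 3, $|d_0|^2\to\nu$ and $\langle d_0,d_j\rangle\to(2\nu)^{1/2}b_j$.

The norm of $(\Lambda_{\hat\mu}-\Lambda_\mu)y$ increases as $\gamma$ moves away from zero. If $\gamma_0$ is large, then with probability tending to one every $|\gamma|>\gamma_0$ is worse than $\gamma=0$, for all $s$ in the support. We may therefore assume that $|\gamma|\le\gamma_0$. Then
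$$E|\hat\vartheta-K_s\tilde y|^2=2E\bigl\{\gamma(\nu/2)^{1/2}-b^Ts\bigr\}^2-2b^T\Gamma b+2\operatorname{tr}D\Gamma+o(1).$$
By (17), the expression (16) is at least
$$\beta(p)+\frac2\nu\iint p^2w^2\lambda^2+2b^T(I+\mathcal I)^{-1}b .$$
Let $\mathcal I\to0$ and then $J\to\infty$. By (4) the limit is $\beta(p)+4EZ_p-a_m\int p^2=\beta(p)+\bar\kappa(p)$. ∎

## REFERENCES

ALLARD, T. (2025). Metric entropy and minimax risk of ellipsoids with an application to Pinsker's theorem. arXiv:2510.22441.

BELITSER, E. N. and LEVIT, B. Y. (1995). On minimax filtering over ellipsoids. *Math. Methods Statist.* **4** 259–273.

BELLEC, P. C. and YANG, D. (2019). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517.

CHENG, M.-Y. (1997). A bandwidth selector for local linear density estimators. *Ann. Statist.* **25** 1001–1013.

COULSON, C. A. (1940). On the calculation of the energy in unsaturated hydrocarbon molecules. *Proc. Cambridge Philos. Soc.* **36** 201–203.

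EFROMOVICH, S. YU. and PINSKER, M. S. (1982). Estimation of square-integrable probability density of a random variable. *Problems Inform. Transmission* **18** 175–189.

EFROMOVICH, S. YU. and PINSKER, M. S. (1984). Learning algorithm for nonparametric filtering. *Automat. Remote Control* **45** 1434–1440.

FAN, J. and MARRON, J. S. (1992). Best possible constant for bandwidth selection. *Ann. Statist.* **20** 2057–2070.

GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

GOLUBEV, G. K. (1992). Nonparametric estimation of smooth probability densities in $L_2$. *Problems Inform. Transmission* **28** 44–54.

GRENANDER, U. and SZEGŐ, G. (1958). *Toeplitz Forms and Their Applications.* Univ. California Press, Berkeley.

HALL, P. and JOHNSTONE, I. (1992). Empirical functionals and efficient smoothing parameter selection. *J. Roy. Statist. Soc. Ser. B* **54** 475–530.

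KNEIP, A. (1994). Ordered linear smoothers. *Ann. Statist.* **22** 835–866.

NAZAROV, A. I. and NIKITIN, YA. YU. (2004). Exact $L_2$-small ball behavior of integrated Gaussian processes and spectral asymptotics of boundary value problems. *Probab. Theory Related Fields* **129** 469–494.

NAZAROV, A. I., STOLYAROV, D. M. and ZATITSKIY, P. B. (2014). The Tamarkin equiconvergence theorem and a first-order trace formula for regular differential operators revisited. *J. Spectr. Theory* **4** 365–389.

NUSSBAUM, M. (1985). Spline smoothing in regression models and asymptotic efficiency in $L_2$. *Ann. Statist.* **13** 984–997.

PINSKER, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16** 120–133.

RIGOLLET, P. and TSYBAKOV, A. B. (2007). Linear and convex aggregation of density estimators. *Math. Methods Statist.* **16** 260–280.

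SHEATHER, S. J. and JONES, M. C. (1991). A reliable data-based bandwidth selection method for kernel density estimation. *J. Roy. Statist. Soc. Ser. B* **53** 683–690.

SPECKMAN, P. (1985). Spline smoothing and optimal rates of convergence in nonparametric regression models. *Ann. Statist.* **13** 970–983.
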